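# On Discovering Partial Orders and Bucket Orders with Few Errors per Entity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An order fitted to pairwise preference data is usually judged by its total error, which allows some entities to be misplaced entirely. We ask for a guarantee for every entity, counting all the wrong pairs that contain it in either position.

We give a deterministic polynomial-time algorithm whose input is complete pairwise data and an error budget for each entity. It either certifies that no order meets the budgets, or finds one that exceeds no budget by more than an absolute constant factor. This holds for partial orders, preorders, bucket orders, total orders and clusterings, even when some pairs are required or forbidden. Constant-factor approximations follow for the maximum error and for each $\ell_p$ norm of the errors. A guarantee of this kind was known for correlation clustering, which is the symmetric case. Our constant is large (we bound it by $10^{12}$), so the result is a theoretical one. We also show that the heuristics SortCC and PivotCC have approximation ratio $\Omega(n)$ on general preference matrices.

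**Keywords:** rank aggregation, bucket order, partial order, correlation clustering, transitivity editing.

## 1 Introduction

A bucket order groups entities into buckets of ties and ranks the buckets. Kenkre, Khan and Pandit [14] observed that finding the buckets from pairwise preferences resembles correlation clustering [2]. They proposed to cluster first and order afterwards, and asked what approximation ratio this achieves. If buckets may also be incomparable, one obtains a *preorder*, which has bucket orders, partial orders and clusterings as special cases.

Consider the dating of fossil sites, one of the applications in [10, 14]. An order with small total error can still contradict nearly all the evidence about one site. A scientist who works on that site learns nothing from it. It is natural to ask for an order that fits the data about every site, perhaps with a tighter tolerance for the better documented ones.

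For clusterings, this question was raised by Puleo and Milenkovic [17] and is now well understood. A fractional clustering can be rounded so that the error of every entity grows by at most a constant factor [5, 13, 17]. These algorithms cut out a ball around a suitable center, declare it a cluster, and recurse on the rest. That step relies on symmetry. Knowing which entities lie below a center says nothing about the order among them, so they cannot be set aside.

In this paper, we prove that the per-entity guarantee holds without symmetry. Our algorithm uses no centers. It removes pairs that both of their ends can afford to lose, until it is safe to take the transitive closure of what remains. The buckets are then the strongly connected components.

## 2 Past Work and Our Results

**Some Definitions:** Let $V$ be a set of $n$ entities. A *pair* is an ordered pair of distinct entities. For a set $F$ of pairs, $\deg_F(v)$ is the number of pairs in $F$ that contain $v$ in either position.

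A *preorder* is a reflexive and transitive relation. It is a *partial order* if it is antisymmetric, and a *bucket order* if any two entities are related in at least one direction. It is a *total order* if both conditions hold, and a *clustering* if it is symmetric. We call these the *five classes*.

A *quasi-metric* is a function $d:V\times V\to[0,\infty]$ with $d(v,v)=0$ and $d(u,z)\le d(u,v)+d(v,z)$. It need not be symmetric.

### 2.1 Past Work

Most earlier work concerns total error. Ailon et al. [1] introduced pivot algorithms for total orders and clusterings, and Kenyon-Mathieu and Schudy [15] gave an approximation scheme for total orders. Gionis et al. [10] adapted pivoting to bucket orders and obtained ratio 9.

Finding the preorder closest to a digraph is known as *transitivity editing*. It is NP-hard [19], and it has been studied through exact and parameterized algorithms [4, 19] and partial optimality conditions [18]. Irmai et al. [12] gave a 4-approximation for a maximization version, which does not bound the number of errors.

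The closest work to ours is on per-entity errors in correlation clustering. Puleo and Milenkovic [17] round the metric relaxation with a loss of 48 at every vertex. Charikar et al. [5] improved this to 7, and Kalhan et al. [13] to 5. We take from these papers the formulation and the plan of rounding a relaxation vertex by vertex. Davies et al. [7] find one clustering that is good for all $\ell_p$ norms at once. For total orders of a tournament, Davot et al. [8] approximate the maximum error within a factor of 3. We know of no earlier constant-factor approximation for the maximum error of partial orders or preorders.

In the asymmetric case, the relaxation is a quasi-metric. Roundings of quasi-metrics to preorders are studied under the name *quasipartitions* [16]. A guarantee for each individual pair must lose a polynomial factor, even in expectation, by the flow-cut gap of Chuzhoy and Khanna [6].

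### 2.2 Our Results

- Every quasi-metric with values in $[0,1]$ can be rounded to a preorder with constant loss at every entity simultaneously (Theorem 5.1).
- For each of the five classes and complete pairwise data, feasible error budgets can be met up to a constant factor (Theorem 5.2). The maximum error and each $\ell_p$ norm can be approximated within a constant that depends on neither $n$ nor $p$ (Corollary 5.1).
- SortCC and PivotCC have ratio $\Omega(n)$ on general preference matrices, which answers the question of [14] for such inputs (Claim 6.1).
- Two natural strengthenings are false. No single partial order need be good for both total and maximum error (Claim 6.2). No rounding can bound incoming and outgoing errors separately (Claim 6.3).

The main tool is a theorem on hitting six-point configurations (Section 4). Its algorithm raises loads until they saturate, as in primal-dual covering algorithms [3], and its analysis is an exchange argument. In Section 5 we apply it at many scales, with multiplicative length updates in the spirit of [9].

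## 3 Problem Formulations

### 3.1 Per-Entity Errors

The input gives a rational weight $w(e)\in[0,1]$ to every pair $e$, measuring the evidence that $e$ belongs to the relation. This is what we mean by *complete* data. The *error* of an entity $v$ under a relation $R$ is
$$\mathrm{err}_R(v)=\sum_{e\ni v}\bigl|w(e)-\mathbf 1[e\in R]\bigr|,$$
where the sum is over all $2(n-1)$ pairs containing $v$. With weights in $\{0,1\}$, it counts the edited arcs at $v$ in transitivity editing.

The input also names one of the five classes, and it may list *required* and *forbidden* pairs. A relation is *admissible* if it lies in the class, contains every required pair, and contains no forbidden pair.

**Remarks:** This covers the objective of [10, 14]. There the input is a pair order (p.o.) matrix $M$, with nonnegative entries and $M(u,v)+M(v,u)=1$. An order $R$ has a matrix $C_R$ whose $(u,v)$ entry is $1$ if $u$ strictly precedes $v$, is $0$ if $v$ strictly precedes $u$, and is $1/2$ otherwise. Take $w=\max(0,2M-1)$ for partial orders, and $w=\min(1,2M)$ for bucket orders. The identity $|a-c|=|a_+-c_+|+|a_--c_-|$ for positive and negative parts, applied to the entries of $2M-1$ and $2C_R-1$, gives
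$$\mathrm{err}_R(v)=2\sum_{u}|M(v,u)-C_R(v,u)|. \tag{3.1}$$
Thus we control every row of $M-C_R$, whereas the bucket order problem controls their sum.

### 3.2 The Relaxation

A *fractional solution* is a quasi-metric $d$ with values in $[0,1]$ that is $0$ on required pairs and $1$ on forbidden pairs. Depending on the class, it must also satisfy the following for all $u\ne v$.

| Class | Constraint |
|---|---|
| preorders | none |
| partial orders | $d(u,v)+d(v,u)\ge1$ |
| bucket orders | $d(u,v)+d(v,u)\le1$ |
| total orders | $d(u,v)+d(v,u)=1$ |
| clusterings | $d(u,v)=d(v,u)$ |

The *fractional error* of $v$ is
$$y_d(v)=\sum_{e\ni v}\Bigl(w(e)\,d(e)+(1-w(e))(1-d(e))\Bigr).$$
An admissible $R$ gives the fractional solution $d=1-\mathbf 1_R$, with $y_d=\mathrm{err}_R$. Each term of $y_d(v)$ is a convex combination of $d(e)$ and $1-d(e)$, so
$$y_d(v)\ \ge\ \varphi_d(v):=\sum_{e\ni v}\min\{d(e),1-d(e)\}. \tag{3.2}$$

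## 4 Discovering Pairs That Both Ends Can Afford

Let $S$ be a set of pairs, called *arcs*, and let $N,Q\subseteq V\times V$. In our applications, $N$ means "near" and $Q$ means "far". A *hexagon* is a tuple $x=(x_0,\dots,x_5)\in V^6$ such that
$$(x_0,x_1),\,(x_2,x_3),\,(x_4,x_5)\in S,\qquad (x_1,x_2),\,(x_3,x_4)\in N,\qquad (x_0,x_5)\in Q .$$
These are its six *sides*. The first three are its *arcs* and the next two are its *gaps*. Its *diagonals* are the $(x_i,x_j)$ with $2\le j-i\le4$.

We want to remove an arc from every hexagon, while each entity loses only as many arcs as it has diagonals, up to a constant factor.

Read positions modulo 6. The *witnesses* of the arc in positions $i,i+1$ are the two ends $x_{i+3},x_{i+4}$ of the opposite side. The following procedure loads each arc at a rate equal to its current number of distinct witnesses.

```
input : S, N, Q
output: F ⊆ S
1 F ← ∅; load(e) ← 0 for all e in S
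2 while some hexagon is alive (has no arc in F) do
3    W(e) ← set of entities that witness e in some alive hexagon
4    δ ← min of (1 − load(e))/|W(e)| over all e with W(e) ≠ ∅
5    load(e) ← load(e) + δ·|W(e)| for all e
6    add to F every arc of load 1
7 return F
```
**Procedure Hit**

**Theorem 4.1.** *Let $\Phi$ be a set of pairs that contains every diagonal of every hexagon. Procedure Hit runs in polynomial time, its output $F$ contains an arc of every hexagon, and*
$$\deg_F(v)\le 6\deg_\Phi(v)\qquad\text{for all }v\in V.$$

*Proof.* There are at most $n^6$ hexagons. Each iteration adds an arc to $F$, and multiplies a common denominator of the loads by at most $n$. So the running time is polynomial. No load ever exceeds 1, and no hexagon is alive at the end.

Write $\delta_t$ and $W_t(e)$ for the values in iteration $t$. Fix $v$. Since the arcs of $F$ have load 1,
$$\deg_F(v)\le\sum_t\delta_t\sum_{e\ni v}|W_t(e)|. \tag{4.1}$$

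For a position $i$, put $s=1$ if $i$ is even and $s=-1$ if $i$ is odd. The arc at position $i$ has its other end at $i+s$ and its witnesses at $i+3s$ and $i+4s$. Call $(i,j)$ a *type* if $j\in\{i+3s,i+4s\}$. There are twelve types. Six have $i<j$, namely
$$(0,3),\ (0,4),\ (1,3),\ (1,4),\ (2,5),\ (3,5),$$
and six have $i>j$. For a type $(i,j)$ and an entity $p$, let
$$Z_t(i,j,p)=\{x_{i+s}:\ x\text{ is alive in iteration }t,\ x_i=v,\ x_j=p\}.$$
An arc containing $v$ is determined by the position of $v$ and by its other end. Hence
$$\sum_{e\ni v}|W_t(e)|\le\sum_{(i,j)}\sum_p|Z_t(i,j,p)|. \tag{4.2}$$

We claim that for every type and every $p$,
$$\sum_t\delta_t\,|Z_t(i,j,p)|\le1. \tag{4.3}$$
We may assume that the set is nonempty in some iteration. Let $t^*$ be the last such iteration, and let $x^*$ be a hexagon alive in it with $x^*_i=v$ and $x^*_j=p$. Then $x^*$ is alive in all iterations $t\le t^*$. Let $e^*$ be its arc in positions $i+4s$ and $i+5s$. The witness positions of that arc are $i+s$ and $i+2s$.

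Take $t\le t^*$ and $z\in Z_t(i,j,p)$, given by an alive hexagon $x$. Form the tuple that follows $x$ in positions $i,i+s,\dots,j$ and follows $x^*$ in positions $j,j+s,\dots,i+6s$. This is well defined, since $x$ and $x^*$ agree in positions $i$ and $j$. Each side of the new tuple is the corresponding side of $x$ or of $x^*$. So it is a hexagon, and it is alive in iteration $t$.

The new hexagon has the arc $e^*$ in positions $i+4s$ and $i+5s$, and it has $z$ in position $i+s$. Thus $z\in W_t(e^*)$. The left side of (4.3) is therefore at most the final load of $e^*$, which proves (4.3).

Finally, $Z_t(i,j,p)$ can be nonempty only if $(v,p)\in\Phi$ (when $i<j$) or $(p,v)\in\Phi$ (when $i>j$). So at most $6\deg_\Phi(v)$ triples $(i,j,p)$ contribute to (4.2), over all iterations. Combining (4.1)–(4.3) proves the theorem. ∎

## 5 Algorithms for the Per-Entity Problem

Let $d$ be a rational quasi-metric with values in $[0,1]$, and let $G$ be the set of pairs with $d<1/2$. The relation $G$ has small error at every entity, but it need not be transitive. We look for a subset $H$ whose transitive closure stays within $G$.

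We maintain lengths $\ell$ on $H$ such that $d$ exceeds the shortest-path distance in $(H,\ell)$ by less than $1/4$. The aim is to bring all lengths down to $1/(4n)$, at which point the closure is safe. A first phase reduces them to a small constant. A second phase reduces them further in *rounds*, whose costs decrease geometrically.

```
input : quasi-metric d with values in [0,1]
output: preorder R
 1 m ← 4000; k ← 20000; ε ← 1/(24k); S ← {pairs with 0 < d ≤ ε}
 2 for i = 0,…,k−1 do  F_i ← Hit(S, {d ≤ 3iε}, {d > 3(i+1)ε})
 3 H ← {pairs with d ≤ ε} \ (F_0 ∪ … ∪ F_{k−1})
 4 for e in H:  ℓ(e) ← 0 if d(e) = 0, and ℓ(e) ← 2^(−k) otherwise
 5 while n·2^(−5m) > 1/4 do                          (one round)
 6    ρ ← shortest-path distances in (H, ℓ)
 7    for i = 0,…,m−1 do
 8       β ← 12^i · 2^(−5m)
 9       F ← Hit(H, {ρ ≤ 20β}, {ρ > 23β})
10       multiply ℓ by 12 on F, and by 3/4 on H \ F
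11    m ← m + ⌊m/25⌋
12    remove from H every arc with ℓ > 2^(−5m)
13 return the reflexive transitive closure of H
```
**Algorithm 1: Per-Entity Rounding**

Note that $\rho$ and $H$ stay fixed during lines 7–10. We begin with the first phase.

**Lemma 5.1.** *After line 4, we have $\deg_{G\setminus H}(v)\le24k(6k+1)\,\varphi_d(v)$ for all $v$. Moreover, $d(s,t)\le\ell(P)+1/8$ for every walk $P$ in $H$ from $s$ to $t$.*

*Proof.* Let $\Psi$ be the set of pairs with $\varepsilon<d<1/2$. Then $\deg_\Psi(v)\le24k\,\varphi_d(v)$.

Consider a hexagon in call $i$ of line 2. A diagonal spans at most two arcs and two gaps, so its distance is at most $(6i+2)\varepsilon<1/2$. It also spans at least one arc and one gap. The rest of the sequence $x_0,\dots,x_5$ therefore consists of at most two arcs and one gap. By the triangle inequality, the distance of the diagonal exceeds $3(i+1)\varepsilon-(3i+2)\varepsilon=\varepsilon$.

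So all diagonals lie in $\Psi$, and Theorem 4.1 gives $\deg_{F_i}\le6\deg_\Psi$. The first statement follows, because $G\setminus H=\Psi\cup\bigcup_iF_i$.

Call an arc *positive* if $d>0$ on it. We show by induction on $i\le k$ that a walk in $H$ with fewer than $2^i$ positive arcs has its ends at distance at most $3i\varepsilon$. This is clear for $i=0$.

For the step, take a walk with $q<2^{i+1}$ positive arcs. If $q\le2$, the distance is at most $2\varepsilon$. Otherwise, let $(x_0,x_1),(x_2,x_3),(x_4,x_5)$ be its positive arcs numbered $1$, $\lceil q/2\rceil$ and $q$. By induction, $d(x_1,x_2)$ and $d(x_3,x_4)$ are at most $3i\varepsilon$. None of the three arcs is in $F_i$, so $x$ is not a hexagon of call $i$. Hence $d(x_0,x_5)\le3(i+1)\varepsilon$. The arcs before $x_0$ and after $x_5$ have $d=0$, which completes the induction.

Now cut any walk $P$ into pieces with exactly $2^{k-1}$ positive arcs, and a last piece with fewer. The ends of each piece are at distance at most $3k\varepsilon=1/8$. Every piece except the last has length $1/2$. The second statement follows. ∎

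The first phase alone, run with $k=\lceil\log_2n\rceil$, would give a loss of $O(\log^2n)$. The rounds remove the dependence on $n$. Given a quasi-metric $\rho$, call nonnegative lengths $\ell$ on $H$ *$\beta$-valid* if
$$\rho(s,t)\le\ell(P)+\beta\quad\text{for every walk }P\text{ in }H\text{ from }s\text{ to }t .$$

**Lemma 5.2.** *Let $\beta>0$. Suppose that $\ell$ is $\beta$-valid, and that $\ell(e)\le\beta$ and $\rho(e)\le\beta$ for all $e\in H$. Let $F$ and $\ell'$ be the set and the lengths produced by lines 9–10. Then:*

1. *$\deg_F\le6\deg_\Phi$, where $\Phi$ is the set of pairs with $\beta<\rho\le42\beta$;*
2. *$\ell'$ is $12\beta$-valid, and $\ell'(e)\le12\beta$ for all $e\in H$.*

*Proof.* As in Lemma 5.1, a diagonal has $\rho$-distance at most $2\beta+40\beta$ and more than $23\beta-(2\beta+20\beta)$. So Theorem 4.1 gives the first statement. The bound $\ell'(e)\le12\beta$ is immediate.

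Call a walk a *block* if its $\ell$-length lies in $[36\beta,37\beta)$. We claim that every block $P$ from $s$ to $t$ satisfies
$$\rho(s,t)\le\ell'(P). \tag{5.1}$$
Let $L=\ell(P)$. Since $\ell'(P)\ge\frac34L\ge27\beta$, we may assume that $\rho(s,t)>27\beta$. Lay the arcs of $P$ in order along $[0,L]$, each as a closed interval of its own length. Consider the three zones
$$(0,\beta),\qquad(18\beta,19\beta),\qquad(L-\beta,L).$$

Suppose that each zone meets the interval of an arc outside $F$. Call these arcs $(x_0,x_1),(x_2,x_3),(x_4,x_5)$. They occur along $P$ in this order, since each has length at most $\beta$. The two subwalks between them have length at most $19\beta$. By validity, $\rho(x_1,x_2)$ and $\rho(x_3,x_4)$ are at most $20\beta$. In the same way, $\rho(s,x_0)$ and $\rho(x_5,t)$ are at most $2\beta$, so $\rho(x_0,x_5)>23\beta$. Thus $x$ is a hexagon with no arc in $F$, which is impossible.

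Some zone is therefore covered by arcs of $F$, and these contribute at least $\beta$ to $\ell(P)$. Hence
$$\ell'(P)\ \ge\ \tfrac34L+\tfrac{45}4\beta\ \ge\ L+\beta\ \ge\ \rho(s,t),$$
which proves (5.1).

Since arcs have length at most $\beta$, any walk can be cut into blocks followed by a remainder $P_0$ with $\ell(P_0)<36\beta$. The ends of $P_0$ are at distance at most
$$\ell(P_0)+\beta\le\ell'(P_0)+\tfrac14\ell(P_0)+\beta\le\ell'(P_0)+10\beta .$$
Adding (5.1) over the blocks shows that $\ell'$ is $12\beta$-valid. ∎

A round applies this lemma at $m$ scales, which are paid for by almost disjoint sets of pairs. An arc is removed only if it is chosen at a constant fraction of the scales. This makes the cost of a round proportional to $1/m$.

**Lemma 5.3.** *Suppose that a round starts with $(H,\ell,m)$ and ends with $(H',\ell')$. Let $\rho$ and $\rho'$ be the corresponding shortest-path distances, and let $\Phi$ be the set of pairs outside $H$ with $\rho\le1/4$. Then*
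$$\rho\le\rho'+2^{-m}\qquad\text{and}\qquad\deg_{H\setminus H'}(v)\le\frac{240}{m}\deg_\Phi(v)\quad\text{for all }v.$$

*Proof.* Put $\eta=2^{-5m}$. By line 4 or line 12, the round starts with $\rho(e)\le\ell(e)\le\eta$ on $H$. Also, $\ell$ is $\eta$-valid by the definition of $\rho$. By induction, Lemma 5.2 applies in step $i$ with $\beta=12^i\eta$. So the final lengths are $12^m\eta$-valid. Since $12^m\eta\le2^{-m}$, the first inequality follows.

Step $i$ is paid for by the pairs with $\rho\in(12^i\eta,\ 42\cdot12^i\eta]$. Such a pair is outside $H$ because $\rho>\eta$. It also has $\rho\le4\cdot2^{-m}\le1/4$, so it lies in $\Phi$. As $42<12^2$, a pair pays for at most two steps. Let $h(e)$ be the number of steps in which $e\in F$. Then
$$\sum_{e\in H,\ e\ni v}h(e)\le12\deg_\Phi(v).$$

Since $(3/4)^5<1/4$, the final length of $e$ is at most
$$\eta\,(3/4)^m\,16^{h(e)}\le\eta\,2^{4h(e)-2m/5}.$$
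The threshold in line 12 is $\eta\,2^{-5\lfloor m/25\rfloor}\ge\eta\,2^{-m/5}$. So every removed arc has $h(e)>m/20$, and the second inequality follows. ∎

We can now prove the rounding theorem. Let $A=3\cdot10^{11}$.

**Theorem 5.1.** *For every rational quasi-metric $d$ with values in $[0,1]$, Algorithm 1 computes in polynomial time a preorder $R$ such that:*

1. *every pair with $d=0$ is in $R$, and every pair in $R$ has $d<1/2$;*
2. *$\deg_{G\setminus R}(v)\le A\,\varphi_d(v)$ for every entity $v$.*

*Proof.* Let $H_r$, $\rho_r$ and $m_r$ be the arc set, its shortest-path distances and the value of $m$ after $r$ rounds. For $m\ge4000$ we have $\lfloor m/25\rfloor\ge m/26$. So $m_r\ge4000\,(27/26)^r$, and
$$\sum_r1/m_r\le27/4000 .$$
A round is executed only while $m=O(\log n)$. Hence there are $O(\log n)$ calls to Hit, all lengths have polynomial size, and the running time is polynomial.

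Lemmas 5.1 and 5.3 give $d\le\rho_r+\frac18+\sum_{i<r}2^{-m_i}$. The last sum is less than $1/8$, so
$$\rho_r(u,v)\le1/4\quad\Longrightarrow\quad d(u,v)<1/2. \tag{5.2}$$
At termination, every arc has length at most $1/(4n)$. Thus every pair of $R$ has shortest-path distance at most $1/4$, and it lies in $G$ by (5.2). A pair with $d=0$ is not in $S$, so it enters $H$ with length 0. It keeps that length and is never removed. This proves the first statement.

For the second, let $X_r=G\setminus H_r$. By (5.2), the set $\Phi$ of Lemma 5.3 for the round that starts from $H_r$ is contained in $X_r$. Therefore
$$\deg_{X_{r+1}}(v)\le\Bigl(1+\frac{240}{m_r}\Bigr)\deg_{X_r}(v).$$
The product of these factors is at most $\exp(240\cdot27/4000)<5.1$. Lemma 5.1 gives $\deg_{X_0}(v)\le5.8\cdot10^{10}\varphi_d(v)$. Since $G\setminus R$ is contained in the last $X_r$, the second statement follows. ∎

It remains to pass from preorders to each of the five classes. Let $C=2A+3$.

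**Theorem 5.2.** *For each of the five classes and complete data $w$, a rational fractional solution $d$ can be rounded in deterministic polynomial time to an admissible relation $R'$ with*
$$\mathrm{err}_{R'}(v)\le C\,y_d(v)\qquad\text{for every entity }v.$$
*Consequently, given rational budgets $b(v)\ge0$, one can in polynomial time either certify that no admissible relation has $\mathrm{err}(v)\le b(v)$ for all $v$, or find one with $\mathrm{err}(v)\le C\,b(v)$ for all $v$.*

*Proof.* Let $R$ be the output of Algorithm 1. If $d(e)<1/2$, then $1-w(e)\le2(1-w(e))(1-d(e))$. Otherwise $w(e)\le2w(e)d(e)$. So $\mathrm{err}_G(v)\le2y_d(v)$. By Theorem 5.1 and (3.2),
$$\mathrm{err}_R(v)\le(A+2)\,y_d(v). \tag{5.3}$$
Also, $R$ contains all required pairs and no forbidden pair.

*Preorders and partial orders.* Take $R'=R$. For partial orders, the constraint $d(u,v)+d(v,u)\ge1$ makes $G$ antisymmetric, and hence $R$ as well.

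*Clusterings.* Take $R'=R\cap R^{-1}$. Every pair that is dropped has its reverse in $G\setminus R$. So at most $A\varphi_d(v)$ pairs change at $v$. Pairs with $d=0$ are kept, because $d$ is symmetric.

*Bucket orders and total orders.* Let the buckets be the classes of $R\cap R^{-1}$. For total orders these are singletons, since $R$ is antisymmetric. Sort the buckets topologically, and let $R'$ be the resulting bucket order. It is obtained from $R$ by adding one pair for each set $\{u,v\}$ that is incomparable in $R$.

For such a set, $d(u,v)+d(v,u)\le1$. So either one of its two pairs lies in $G\setminus R$, or both have $d=1/2$ and together contribute 1 to $\varphi_d(v)$. Hence at most $(A+1)\varphi_d(v)$ pairs change at $v$. A forbidden pair $(u,v)$ is never added: it has $d(v,u)=0$, so $u$ and $v$ are comparable in $R$.

In every case, (5.3) and (3.2) give $\mathrm{err}_{R'}(v)\le(2A+3)\,y_d(v)$.

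For the last statement, use linear programming to look for a fractional solution with $y_d\le b$. If there is none, no admissible relation meets the budgets. Otherwise, round it. ∎

**Corollary 5.1.** *For each of the five classes, complete data, and each rational $p\ge1$ or $p=\infty$, the minimum of $\|\mathrm{err}_R\|_p$ over admissible relations can be approximated within a factor of $10^{12}$ in deterministic polynomial time.*

*Proof.* Minimizing $\|y_d\|_\infty$ is a linear program. If it is infeasible, there is no admissible relation. Otherwise, let $y^*$ be its value. Its solution also minimizes $\|y_d\|_p$ within a factor of $3/2$ when $y^*=0$ or $p\ge2\log_2n$.

In the remaining cases, minimize the convex function $\|y_d\|_p$ to additive accuracy $y^*/2$ by the ellipsoid method [11]. The minimum is at least $y^*$, so this is again within a factor of $3/2$. Now apply Theorem 5.2. The norm is monotone, and $3C/2<10^{12}$. ∎

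The same argument applies to any monotone norm for which the relaxation can be approximately minimized in polynomial time.

## 6 Evaluation on Hard Instances

We give three families of instances. They show that simpler routes cannot lead to Theorem 5.2.

### 6.1 Clustering Before Ordering

SortCC and PivotCC [14] take a parameter $0<\beta\le1/2$, and label $\{u,v\}$ positive when $|M(u,v)-1/2|<\beta$. They cluster the labeled graph by pivoting, and then order the clusters without splitting them.

**Claim 6.1.** *For every $n\ge3$ and $0<\beta\le1/2$, there is a p.o. matrix on which both heuristics always have ratio at least $2(n-2)$ for the total error, and at least $n-2$ for the maximum error.*

*Proof.* Let $V=\{1,\dots,n\}$, and let $M(i,j)=1$ for $i<j$, except that $M(1,n)=1/2$. By (3.1), the natural order has error 1 at the entities $1$ and $n$, and error 0 elsewhere.

The only positive edge is $\{1,n\}$, so the heuristics put $1$ and $n$ in one bucket. For every other $v$, the output $R$ then has $C_R(1,v)=C_R(n,v)$, while $M(1,v)=1$ and $M(n,v)=0$. So $\mathrm{err}_R(v)\ge2$ for each such $v$, and $\mathrm{err}_R(1)+\mathrm{err}_R(n)\ge2(n-2)$. ∎

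### 6.2 Total Error against Maximum Error

For clusterings, one solution can serve all $\ell_p$ norms [7]. For partial orders, an algorithm that approximates the total error can be forced to fail on the maximum error.

**Claim 6.2.** *For partial orders and for preorders, there are instances on which every solution has ratio $\Omega(n^{1/3})$ for the total error or for the maximum error.*

*Proof.* Take entities $r$, $a_i$ and $b_{ij}$ for $1\le i\le s^2$ and $1\le j\le s$. Let $w=1$ on the pairs $(r,a_i)$ and $(a_i,b_{ij})$, and $w=0$ elsewhere. Keeping only the pairs $(a_i,b_{ij})$ gives total error $2s^2$. Keeping only the pairs $(r,a_i)$ gives maximum error $s$.

Consider any transitive relation and any $i$. Either all $s$ pairs $(a_i,b_{ij})$ are missing, or $r$ is in a wrong pair with $a_i$ or with some $b_{ij}$. One of these alternatives holds for at least half of the indices $i$. So the total error is at least $s^3$, or the error of $r$ is at least $s^2/2$. Either way the ratio is at least $s/2$, and $n=\Theta(s^3)$. ∎

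### 6.3 Incoming and Outgoing Errors

Theorem 4.1 lets an entity pay for an incoming arc with outgoing diagonals, and the reverse. Such mixing cannot be avoided.

**Claim 6.3.** *For every $c\ge1$, there are weights $w$ and a fractional partial order $d$ for which no preorder has, at every entity, both its incoming error and its outgoing error within a factor $c$ of the corresponding part of $y_d$.*

*Proof.* Choose integers $k>4c$ and $q>2c$. Take layers $L_0,\dots,L_k$ with $|L_i|=q^i$, and let $L_0=\{r\}$. For $u\in L_i$ and $v\in L_j$ with $i<j$, put $d(u,v)=(j-i)/k$. On all other pairs, put $d=1$. Let $w=1$ on the pairs with $d<1$, and $w=0$ elsewhere.

For $j\ge1$, the incoming fractional error of an entity in $L_j$ is at most
$$\sum_{i<j}q^i\,\frac{j-i}{k}\le\frac{4q^{j-1}}{k}<\frac{q^{j-1}}{c}.$$
So, if the incoming bounds hold, each such entity keeps a pair from $L_{j-1}$. By transitivity, $r$ is then related to all of $L_k$, and its outgoing error is at least $q^k$. Its outgoing fractional error is at most $2q^{k-1}<q^k/c$. ∎

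## 7 Conclusions

We showed that the per-entity rounding known for correlation clustering extends to preorders, partial orders and bucket orders on complete pairwise data. As a result, the maximum error, each $\ell_p$ norm and arbitrary error budgets can all be handled within an absolute constant factor.

We did not optimize the constant or the running time, and both are far from practical. It remains open whether a single-scale argument can bring the constant near the value 5 known for clusterings [13], and whether a similar guarantee holds for interval orders.
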